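# Hierarchical Clustering of Many Instruments: Why a Second Endogenous Regressor Helps

Claude

*Autonomous unpublished manuscript*

**Abstract.** The agglomerative hierarchical clustering (AHC) method of Apfel and Liang selects instruments by applying Ward's algorithm to all just-identified estimates. We ask how large the violations of the exclusion restriction must be for it to work when the number $J$ of instruments grows. With one endogenous regressor they must be of order $\sqrt J$ standard errors. Below this level, one otherwise harmless invalid instrument can drive coverage to zero. With two or more regressors, and first stages pointing in all directions, order $\sqrt{\log J}$ suffices, and no estimator can manage with less. Appending a randomly generated regressor gives order $(\log J)^{5/2}$ for any number of regressors, without the condition on directions.

## 1 Introduction

Methods that select instrumental variables (IVs) from a list of candidates are usually justified by an oracle property: the final estimator behaves as if the valid IVs were known. Such a result needs two conditions.

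(a) Plurality: more IVs agree on the true effect than on any other value.

(b) Separation: the direct effects of the invalid IVs are large enough for the method to react to them.

This paper determines what (b) amounts to for the AHC method of Apfel and Liang (2024). With $J$ candidates and $P$ endogenous regressors, AHC clusters the $\binom JP$ just-identified estimates by the algorithm of Ward (1963). It then applies the Sargan test to the IVs that appear in the largest cluster. Its existing theory fixes $J$ and the direct effects, and is the same for every $P$. We show that the cases $P=1$ and $P\ge2$ differ sharply once $J$ grows.

For one regressor, Kang et al. (2016), Guo et al. (2018) and Windmeijer et al. (2021) develop selection methods, and Lin et al. (2024) treat many weak and invalid IVs. Separation conditions of order $\sqrt{\log J}$ standard errors are familiar from the thresholding and penalized methods in this literature. For several regressors, Liang et al. (2022) propose an adaptive Lasso, and Mei et al. (2026) give confidence intervals that are robust to selection errors. Both keep $J$ fixed. Apfel and Liang study local violations through the Sargan statistic and by simulation, also for fixed $J$. We know of no analysis of the clustering path for growing $J$.

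We make three contributions.

1. For $P=1$, AHC needs violations of order $\sqrt J$ standard errors. A single smaller violation can make it discard a fixed share of the valid IVs and miss the true effect by order $\sqrt J$ oracle standard errors.
2. For $P\ge2$, the unmodified method needs only order $\sqrt{\log J}$, provided the first-stage vectors point in all directions. This order is optimal among all estimators.
3. The improvement can be produced on purpose, by adding a random regressor for the selection step only.

The proofs rest on a deterministic locality property of Ward's algorithm. Balcan et al. (2014) show by example that the algorithm can fail on groups of unequal size, and Großwendt et al. (2019) give guarantees for well-separated data and for data on a line. Our estimates are not well separated, because valid and invalid ones intermingle when $P\ge2$. The closest technique is that of Bateni et al. (2025), who use packing within size classes to obtain polylogarithmic bounds on the depth of the dendrogram. We use the same packing idea to bound the movement of cluster means without any logarithmic loss.

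Section 2 sets out the model. Section 3 describes the method and states the results, and Section 4 concludes. Appendix A presents the locality results, and Appendix B contains the proofs.

## 2 Model and Assumptions

We write $\|\cdot\|$ for the Euclidean norm, $\mathbb B(z,\rho)$ for a closed ball and $M_Z$ for the annihilator of $Z$. Limits are taken as $n\to\infty$ with $P$ fixed, and "whp" means with probability tending to one. Positive constants $c,C$ depend only on $P$ and on the fixed quantities $L,\eta,f$ below. They may change from line to line. We put $\tau=\sqrt{\log J}$.

### 2.1 Model Setup

The model is
$$y=D\beta+Z\alpha+u,\qquad D=Z\gamma+\varepsilon,$$
where $D$ is $n\times P$ and $Z$ is $n\times J$. The valid IVs are $\mathcal V=\{j:\alpha_j=0\}$, their number is $s$, and the remaining IVs form $\mathcal I$. We measure violations in standard errors:
$$t_j=\sqrt n\,\alpha_j/\sigma_u,\qquad t_{\min}=\min_{j\in\mathcal I}|t_j|,$$
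where $\sigma_u^2$ is the variance of $u_i$. The rows of $\gamma$ are written $\gamma_j=\mu g_j$, with a common scale $\mu$ that may depend on $n$. Then $\kappa=1/(\mu\sqrt n)$ is the order of the error of a typical valid just-identified estimate.

For a set $W$ of IVs, $\hat\beta_W$ is the two-stage least squares (2SLS) estimator that treats $W$ as valid and includes the other IVs as controls. Its Sargan statistic is $Sar(W)$. The oracle estimator is $\hat\beta_{\mathcal V}$.

### 2.2 Assumptions

Fix $L\ge2$ and $\eta\in(0,1/2]$.

**Assumption 1 (Sampling).** $Z$ is nonrandom with $Z'Z=nI$. The rows of $(u,\varepsilon)$ are i.i.d. centred normal, with covariance eigenvalues in $[1/L,L]$. Moreover $J\to\infty$, $J^2\le n$ and $J\kappa^2\to0$.

**Assumption 2 (First stage).** For all $j$, $1/L\le\|g_j\|\le L$. For $j\in\mathcal I$ the $g_j$ are nonrandom. For $j\in\mathcal V$ they are i.i.d. and independent of the errors, with a fixed bounded density $f$ that is bounded away from zero on some ball.

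The following strengthening is used only in Theorem 2.

**Assumption 2.a (All directions).** $f$ is bounded away from zero on $\{1\le\|g\|\le2\}$.

**Assumption 3 (Plurality with a margin).** We have $s\ge\eta J$ and, for every $b\in\mathbb R^P$,
$$\big|\{j\in\mathcal I:|t_j-g_j'b|\le\tau(1+\kappa\|b\|)\}\big|\le(1-\eta)s.$$

**Assumption 4 (Test level).** The significance level $p_n$ satisfies $\ell:=\log(1/p_n)\to\infty$ and $\ell=o(\log J)$.

Every IV is individually strong under these assumptions. Like the finite-sample plurality rule of Guo (2023), Assumption 3 counts invalid IVs as agreeing when they agree up to sampling error. It holds whenever $|\mathcal I|\le(1-\eta)s$, and it also allows the valid IVs to be a minority. Assumption 4 covers the level $0.1/\log n$ used by Apfel and Liang whenever $J$ grows like a power of $n$.

Let $e=Z'u/(\sigma_u\sqrt n)$, and let $v_j$ be the $j$th row of $Z'\varepsilon/\sqrt n$. The pairs $(e_j,v_j)$ are i.i.d. normal, and $e_j$ is standard normal. Put
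$$\hat g_j=g_j+\kappa v_j,\qquad w_j=t_j+e_j,\qquad b_W=(\hat\beta_W-\beta)/(\kappa\sigma_u).$$

**Property 1 (Rescaled estimators).** *The vector $b_W$ minimizes $\sum_{j\in W}(w_j-\hat g_j'b)^2$. If $RSS(W)$ denotes the minimum, then*
$$Sar(W)=\frac{RSS(W)}{\|M_Z(u/\sigma_u-\kappa\varepsilon b_W)\|^2/n+RSS(W)/n}.\tag{1}$$

Indeed, the $j$th entry of $Z'(y-D\beta-\kappa\sigma_uDb)/(\sigma_u\sqrt n)$ is $w_j-\hat g_j'b$, and the controls remove the entries outside $W$.

For a combination $[j]$ of $P$ IVs, $b_{[j]}$ is therefore the intersection of $P$ hyperplanes. These points exist and are distinct almost surely. Since $\kappa J=o(\sqrt J)$, the central limit theorem gives
$$\sqrt s\,b_{\mathcal V}\overset d\to N\big(0,(E_f[gg'])^{-1}\big).$$
Oracle standard errors thus have order $\kappa/\sqrt J$.

**Definition 1.** An estimator $\hat\beta$ has the *oracle property* if $\hat\beta-\hat\beta_{\mathcal V}=o_p(\kappa/\sqrt J)$.

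## 3 IV Selection and Estimation

### 3.1 Ward's Algorithm and Downward Testing

Write $\bar A$ for the mean of a cluster $A$. The cost of merging two clusters is
$$\Delta(A,B)=\frac{|A||B|}{|A|+|B|}\|\bar A-\bar B\|^2.$$
The *IV set* of a cluster is the union of the combinations whose estimates it contains.

**Algorithm 1 (AHC; Apfel and Liang, 2024).**

1. Place each just-identified estimate in its own cluster. Merge a cheapest pair repeatedly until one cluster remains.
2. For $K=1,2,\dots,\binom JP-1$, take a largest cluster of the partition into $K$ clusters. Test its IV set $W$ by comparing $Sar(W)$ with the upper $p_n$-quantile $\xi_{|W|-P}$ of $\chi^2_{|W|-P}$.
3. Return the first accepted set $\hat{\mathcal V}$ and the estimator $\hat\beta_{\hat{\mathcal V}}$.

Our results hold however ties are broken.

### 3.2 Oracle Property with One Regressor

**Theorem 1 (One regressor).** *Let $P=1$ and let Assumptions 1–4 hold. There are constants $c,C>0$ with the following properties.*

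*(i) If $t_{\min}\ge C\sqrt J$, then $\hat{\mathcal V}=\mathcal V$ whp.*

*(ii) Suppose that $t_{\min}\to\infty$, $\|t\|^2/\sqrt{J\ell}\to\infty$ and $\|t\|^2\le cJ$. Then whp Algorithm 1 stops at $K=2$, discards at least $cJ$ valid IVs, and gives*
$$|\hat\beta_{\hat{\mathcal V}}-\beta|\ge c\kappa.$$

For an example, take one invalid IV with $t_j=J^{1/3}$. Ignoring the problem is harmless here: by (6) below, 2SLS with all IVs has the oracle property. The error of AHC, however, is of the same order as that of an estimate based on a single IV. Its reported standard error has order $\kappa/\sqrt J$, so coverage tends to zero.

The reason is that absorbing the outlier costs about $t_j^2$, whereas joining the last two pieces of the valid group costs order $J$. When the test rejects the full set, the procedure therefore cuts through the valid group. The truncated sample that remains is biased. It is also underdispersed, so the test accepts it.

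### 3.3 Oracle Property with Several Regressors

**Theorem 2 (Several regressors).** *Let $P\ge2$ and let Assumptions 1–4 and 2.a hold. There is a constant $C$ such that, if $t_{\min}\ge C\sqrt{\log J}$, then:*

*(i) $\hat{\mathcal V}\supseteq\mathcal V$ whp;*

*(ii) $\hat\beta_{\hat{\mathcal V}}$ has the oracle property;*

*(iii) $\hat{\mathcal V}=\mathcal V$ whp if, in addition, $t_{\min}^4/(J\ell)\to\infty$.*

In the example above, selection is now exact. Some extra condition is needed in (iii), because a single violation of order $J^{1/4}$ changes the Sargan statistic by only $O_p(\sqrt J)$ and is accepted at $K=1$.

Two features that are absent for $P=1$ produce this result. First, some combinations of strong valid IVs are nearly collinear, so the valid estimates have Cauchy-type tails. These outlying estimates surround the centre and absorb the invalid estimates before the latter can reach it. Second, an IV is retained as soon as one of its combinations lies in the largest cluster. Cutting off the outlying estimates therefore loses no valid IV.

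### 3.4 An Artificial Regressor

Neither feature requires the additional regressor to have any economic meaning.

**Algorithm 2 (Augmented AHC).**

1. Let $\hat\mu$ be the power of two nearest to $(J^{-1}\sum_j\|\hat\gamma_j\|^2)^{1/2}$, where $\hat\gamma=Z'D/n$.
2. Independently of the data and of each other, draw $\varepsilon^*\sim N(0,I_n)$ and i.i.d. $\omega_1,\dots,\omega_J$ with density $\frac14\exp(-\sqrt{|\omega|})$. Put $D^*=\hat\mu Z\omega+\varepsilon^*$.
3. Obtain $\hat{\mathcal V}$ from Algorithm 1 with the $P+1$ regressors $(D,D^*)$.
4. Drop $D^*$ and compute $\hat\beta_{\hat{\mathcal V}}$.

**Theorem 3 (Artificial regressor).** *Let $P\ge1$ and let Assumptions 1–4 hold. There is a constant $C$ such that, if $t_{\min}\ge C(\log J)^{5/2}$, conclusions (i)–(iii) of Theorem 2 hold for Algorithm 2.*

Zhang et al. (2022) also introduce artificial variables into IV selection. Theirs are artificial instruments, used to screen out irrelevant candidates.

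### 3.5 A Lower Bound for All Estimators

**Theorem 4 (Optimality).** *Fix $P\ge1$, and take $Z$, $\mu$ and $f$ as in Assumptions 1 and 2. There is $c>0$ such that, for every sequence of estimators $\tilde\beta$, some sequence of parameter values satisfies Assumptions 1–3, $|\mathcal I|=o(J)$, $t_{\min}\ge c\sqrt{\log J}$ and*
$$\liminf\Pr\big(\|\tilde\beta-\beta\|\ge\kappa J^{-1/4}\big)\ge1/2.$$

This error is of order $J^{1/4}$ oracle standard errors. The separation in Theorem 2 is therefore optimal up to its constant. The proof uses moment matching, as Carpentier et al. (2021) do for contamination that is not separated from the null.

## 4 Conclusion

With many IVs, the separation that AHC requires falls from order $\sqrt J$ to the optimal order $\sqrt{\log J}$ when there is a second endogenous regressor. An artificial regressor delivers almost the same gain.

The results are asymptotic and assume orthogonal IVs and normal errors. We have neither optimized the constants nor run simulations, so we do not know at which $J$ the gain becomes visible. We also leave open whether Theorem 2 holds without Assumption 2.a. That assumption fails in the simulation design of Apfel and Liang, whose first-stage vectors lie in a narrow cone. Theorem 3 does not need it.

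## References

Apfel, N. and X. Liang (2024). Agglomerative hierarchical clustering for selecting valid instrumental variables. *J. Appl. Econometrics* 39. arXiv:2101.05774.

Balcan, M.-F., Y. Liang and P. Gupta (2014). Robust hierarchical clustering. *J. Mach. Learn. Res.* 15.

Bateni, M., L. Dhulipala, W. Fletcher, K. N. Gowda, D. E. Hershkowitz, R. Jayaram and J. Łącki (2025). Parallel hierarchical agglomerative clustering in low dimensions. arXiv:2507.20047.

Carpentier, A., S. Delattre, E. Roquain and N. Verzelen (2021). Estimating minimum effect with outlier selection. *Ann. Statist.* 49.

Großwendt, A., H. Röglin and M. Schmidt (2019). Analysis of Ward's method. *Proc. SODA*.

Guo, Z. (2023). Causal inference with invalid instruments: post-selection problems and a solution using searching and sampling. *J. R. Stat. Soc. B* 85.

Guo, Z., H. Kang, T. T. Cai and D. S. Small (2018). Confidence intervals for causal effects with invalid instruments by using two-stage hard thresholding with voting. *J. R. Stat. Soc. B* 80.

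Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58.

Kang, H., A. Zhang, T. T. Cai and D. S. Small (2016). Instrumental variables estimation with some invalid instruments and its application to Mendelian randomization. *J. Amer. Statist. Assoc.* 111.

Laurent, B. and P. Massart (2000). Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.* 28.

Liang, X., E. Sanderson and F. Windmeijer (2022). Selecting valid instrumental variables in linear models with multiple exposure variables: adaptive Lasso and the median-of-medians estimator. arXiv:2208.05278.

Lin, Y., F. Windmeijer, X. Song and Q. Fan (2024). On the instrumental variable estimation with many weak and invalid instruments. *J. R. Stat. Soc. B* 86.

Mei, Z., Q. Fan and Z. Guo (2026). Identification and robust inference for multiple treatments with possibly invalid instruments. arXiv:2607.21481.

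Murtagh, F. (2007). The Haar wavelet transform of a dendrogram. *J. Classification* 24.

Ward, J. H. (1963). Hierarchical grouping to optimize an objective function. *J. Amer. Statist. Assoc.* 58.

Windmeijer, F., X. Liang, F. P. Hartwig and J. Bowden (2021). The confidence interval method for selecting valid instrumental variables. *J. R. Stat. Soc. B* 83.

Zhang, X., L. Wang, S. Volgushev and D. Kong (2022). Fighting noise with noise: causal inference with many candidate instruments. arXiv:2203.09330.

## Appendix A: Locality of Ward's Algorithm

This appendix concerns an arbitrary finite set of distinct points in $\mathbb R^d$. Constants depend only on $d$.

Ward's successive merge costs are nondecreasing (see Großwendt et al., 2019). Call each partition on the path a *stage*. A stage has *height* $h>0$ if all earlier merges cost at most $h$ and all later merges cost at least $h$. Every $h>0$ is a height of some stage. At such a stage put $r_A=\sqrt{h/|A|}$. Distinct clusters satisfy $\Delta(A,B)\ge h$, that is,
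$$\|\bar A-\bar B\|^2\ge r_A^2+r_B^2.\tag{2}$$
In particular, the balls $\mathbb B(\bar A,r_A/2)$ are disjoint.

**Lemma 1 (Movement of means).** *Let $A$ be a cluster at a stage of height $h$. If $S\supseteq A$ is formed from that stage by merges costing at most $2h$ each, then $\|\bar S-\bar A\|\le Cr_A$.*

**Lemma 2 (Tails and holes).** *There is a constant $C_*$ such that, at any stage of height $h$ and for all $\rho>0$:*

*(a) every cluster has at most $C_*h/\rho^2$ points at distance $\rho$ or more from its mean;*

*(b) if $\mathbb B(z,\rho)$ contains more than $C_*h/\rho^2$ points, some cluster mean is at distance less than $2\rho$ from $z$.*

The next lemma says that a well-populated ball protects its centre from all outside points, whatever their number and position.

**Lemma 3 (Confinement).** *There is a constant $c_*\in(0,1/8]$ with the following property. Let $H\ge1$, $r\ge1/c_*$ and $k_*=\lfloor\log_2H\rfloor$, and let $\rho_0,\dots,\rho_{k_*}>0$ have sum at most $c_*r$. Suppose that for all $k\le k_*$ and $\|z\|\le4r$,*
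$$\mathbb B(z,\rho_k)\text{ contains more than }C_*2^{-k}H/\rho_k^2\text{ points.}\tag{3}$$
*At a stage of height $H$, every cluster that meets $\mathbb B(0,r)$ then lies in $\mathbb B(0,3r)$ and has at least $H/r^2$ points.*

## Appendix B: Proofs

### B.1 Proofs of Lemmas 1–3

**Proof of Lemma 1.** We expand the movement over the merge tree and then bound the number of merges of each size. Rescale so that $h=1$. Let $A_i$ be the clusters of the initial stage that make up $S$, and let $a_i=|A_i|$. Say that a size has class $k$ if it lies in $[2^k,2^{k+1})$. Let $m$ be the largest number of the $A_i$ in any one class.

*Part 1.* A merge $\nu$ within $S$ joins clusters $B_\nu$ and $B'_\nu$, labelled so that $|B_\nu|\le|B'_\nu|$. If $A_i$ lies in one of these, let $\psi_\nu(i)$ be the mean of that cluster minus the mean of the union. Otherwise let $\psi_\nu(i)=0$. Then
$$\bar A_i-\bar S=\sum_\nu\psi_\nu(i).$$
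This is a Haar-type expansion of the dendrogram (compare Murtagh, 2007). Each $\psi_\nu$ has $a_i$-weighted mean zero, and the functions of later merges are constant on its support. The $\psi_\nu$ are thus orthogonal for these weights, with squared norms $\Delta(B_\nu,B'_\nu)\le2$.

On either of the two merged clusters, $\|\psi_\nu(i)\|$ is at most $\sqrt{2|B_\nu|}$ divided by the size of that cluster. That size is at least $\max(|B_\nu|,a_i)$. Give $\nu$ the class of $|B_\nu|$. If $\nu$ has class $k$ and $a_i$ has class $l$, it follows that
$$\|\psi_\nu(i)\|\le2\cdot2^{-l/2}\,2^{-|k-l|/2}.\tag{4}$$

*Part 2.* The sets $B_\nu$ of class $k$ are disjoint, since $B_\nu\subsetneq B_{\nu'}$ implies $|B_{\nu'}|\ge2|B_\nu|$. They consist of clusters $A_i$ of class at most $k$, whose total size is below $m2^{k+2}$. Hence each class contains at most $4m$ merges.

*Part 3.* Suppose that $m\ge2$. Choose a class $l$ containing $m$ of the $A_i$, and put $q=\lceil2\log_2m\rceil$. By orthogonality, the sum of the $\psi_\nu$ with class $|k-l|\le q$ has squared norm at most $8m(2q+1)$. By (4), the other merges contribute at most $Cm2^{-l/2}2^{-q/2}\le C2^{-l/2}$ at each $i$ of class $l$. Therefore
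$$\sum_{i\text{ of class }l}2^l\|\bar A_i-\bar S\|^2\le Cm(1+\log m).$$
By (2), the $m$ points $2^{l/2}(\bar A_i-\bar S)$ are at least distance one apart. Comparing volumes shows that the left side is at least $cm^{1+2/d}$. Thus $m\le C$. Summing (4) over all merges now gives $\|\bar A_i-\bar S\|\le C/\sqrt{a_i}$ for every $i$. ∎

**Proof of Lemma 2.** Fix $z$ and $R>0$. For a stage $\Pi$ and a point $x\in A\in\Pi$, put $F_\Pi(x)=(R-\|\bar A-z\|)_+$.

Let $\Pi$ and $\Pi'$ have heights $h'$ and $2h'$. By Lemma 1, $|F_{\Pi'}-F_\Pi|\le\min(Cr_A,R)$ on $A\in\Pi$, and the difference vanishes unless $\|\bar A-z\|\le R+Cr_A$. We divide the clusters satisfying this inequality by the size of $r_A$.

- Those with $r_A\le R$ satisfy $\sum r_A^d\le CR^d$, because their balls are disjoint. Each has $|A|r_A^{d+2}=h'r_A^d$.
- For each $i\ge0$, at most $C$ have $2^iR<r_A\le2^{i+1}R$, for the same reason. Each has $|A|R^{d+2}\le4^{-i}h'R^d$.

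Consequently
$$\sum_x|F_{\Pi'}(x)-F_\Pi(x)|^{d+2}\le Ch'R^d.$$
Apply this with $h'=h/2,h/4,\dots$ until the partition into singletons is reached. Minkowski's inequality and a geometric sum give, for any stage $\Pi$ of height $h$,
$$\sum_x\big|F_\Pi(x)-(R-\|x-z\|)_+\big|^{d+2}\le ChR^d.$$

For (a), take $z=\bar A$ and $R=\rho$. Each point in question contributes $\rho^{d+2}$. For (b), take $R=2\rho$. If no mean is at distance less than $2\rho$ from $z$, then $F_\Pi=0$, and each point of $\mathbb B(z,\rho)$ contributes at least $\rho^{d+2}$. ∎

**Proof of Lemma 3.** We show that means inside the ball move little, and that means outside cannot jump far into it. For $k>k_*$ put $\rho_k=(2^{-k}H)^{1/2}$. Then $\sum_{k\ge0}\rho_k\le c_*r+4\le5c_*r$.

*Part 1.* At a stage of height $h\le2^{-k}H$, every cluster with $\|\bar A\|\le3r$ has $r_A\le4\rho_k$. For $k>k_*$ this holds because $|A|\ge1$. For $k\le k_*$, choose $z$ at distance $2\rho_k$ from $\bar A$. By (3) and Lemma 2(b), another cluster has its mean within $4\rho_k$ of $\bar A$, and (2) applies.

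Now follow the cluster of a given point from a stage of height $h\le H$, through stages of heights $2h,4h,\dots$, to the given stage of height $H$. The starting heights of these steps lie in different intervals $(2^{-k-1}H,2^{-k}H]$. As long as each step starts with the mean in $\mathbb B(0,3r)$, Lemma 1 bounds the total movement by $C\sum_k\rho_k$. This is at most $r/2$ if $c_*$ is small.

The partition into singletons has every sufficiently small height. By induction over the steps, a point of $\mathbb B(0,r)$ therefore ends in a cluster with $\|\bar A\|\le3r/2$. This cluster has $r_A\le4\rho_0\le r$, so $|A|\ge H/r^2$.

*Part 2.* Take a point outside $\mathbb B(0,3r)$ whose final cluster has its mean inside that ball. Consider the last merge that carries the mean of its cluster into the ball. Let $h\le H$ be the cost of this merge, and let $A$ be the cluster just before it. The stages immediately before and after both have height $h$.

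Apply Lemma 2(b), with radius $\rho_0$, at the point of norm $3r-2\rho_0$ on the segment from $0$ to $\bar A$. Together with (2), this gives $r_A\le\|\bar A\|-3r+4\rho_0$. A merge of cost $h$ moves $\bar A$ by at most $r_A$, so the new mean has norm at least $3r-4\rho_0\ge5r/2$. By Part 1 the final mean has norm at least $2r$. Hence the final cluster contains no point of $\mathbb B(0,r)$. ∎

### B.2 Properties of the Just-Identified Estimates and the Test

We treat two designs together.

- In the *original design*, put $d=P$ and $G=2L$.
- In the *augmented design* of Algorithm 2, put $d=P+1$ and $G=4\log^2J$. Write $g_j=(g_j^0,\omega_j)$, where $g_j^0$ is the original first-stage vector. The coefficient of $D^*$ is zero, so $t_j$ and $w_j$ are unchanged.

In the second case we have set $\hat\mu=\mu$. This loses nothing. Whp $\hat\mu$ is one of the boundedly many powers of two in $[\mu/(4L),4L\mu]$. The proof applies to each such nonrandom value with only the constants changed, including the one in $G$, and a union bound covers them all.

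Put $N=\binom sd$, which has order $J^d$. Gaussian tails, the identity $\Pr(|\omega_j|>x)=(1+\sqrt x)\exp(-\sqrt x)$ and the law of large numbers show that whp
$$\begin{gathered}\max_j|e_j|\le2\tau,\qquad \frac1{2L}\le\|\hat g_j\|\le G\ \text{ for all }j,\\ \sum_j\big(\|\hat g_j\|^2+\|v_j\|^2+e_j^4\big)\le CJ,\qquad \lambda_{\min}\Big(\sum_{j\in\mathcal V}\hat g_j\hat g_j'\Big)\ge cJ.\end{gathered}\tag{5}$$
We use these bounds without further comment. For $W\supseteq\mathcal V$, the normal equations give
$$b_W-b_{\mathcal V}=\Big(\sum_{j\in W}\hat g_j\hat g_j'\Big)^{-1}\sum_{j\in W\setminus\mathcal V}\hat g_j(w_j-\hat g_j'b_{\mathcal V}).\tag{6}$$

The critical values satisfy $\xi_k\le k+2\sqrt{k\ell}+2\ell$ (Laurent and Massart, 2000). By the central limit theorem, $(\xi_k-k)/\sqrt k\to\infty$ when $k\to\infty$. Also $\|M_Zu\|^2/(n\sigma_u^2)=1+O_p(n^{-1/2})$, and $\|\varepsilon\|\le C\sqrt n$ whp. Formula (1) therefore gives three facts.

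- **(S1)** Whp every accepted $W$ has $RSS(W)\le CJ(1+\kappa\|b_W\|)^2$.
- **(S2)** If a possibly random $W$ has $b_W=O_p(1)$ and $RSS(W)=O_p(J)$, then $Sar(W)=RSS(W)+o_p(\sqrt J)$.
- **(S3)** $RSS(\mathcal V)=s+O_p(\sqrt J)$, and $\mathcal V$ is accepted whp.

**Lemma 4.** *Let $b=b_{[j]}$ for a combination of valid IVs.*

*(a) $\Pr(\|b\|>r)\le C/r$ for all $r>0$.*

*(b) In the settings of Theorems 2 and 3, for all large $n$ and all $r\ge1$, $\|z\|\le4r$ and $0<\rho\le1$,*
$$\Pr\big(b\in\mathbb B(z,\rho r)\big)\ge r^{-1}\exp(-C\rho^{-1/2}).$$

*(c) Whp every valid IV belongs to a valid combination whose estimate has norm at most $C\tau$.*

**Proof.** (a) Let $\delta_i$ be the distance from $\hat g_i$ to the span of the other rows in the combination. Then $\|b\|\le\sum_i|e_i|/\delta_i$. Given the errors, the rows are independent, and their projections on unit vectors have uniformly bounded densities. Hence $\Pr(|e_i|/\delta_i>r/d)\le CE|e_i|/r$.

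(b) Let $\bar f$ be the joint density of $(\hat g_i,e_i)$. The density of $b$ is
$$p(b)=\int|\det X|\prod_{i=1}^d\bar f(x_i,x_i'b)\,dX,$$
where $X$ has rows $x_i'$. We bound it from below for $\|b\|\le5r$.

In the setting of Theorem 2, $\bar f(x,e)\ge c$ for $5/4\le\|x\|\le7/4$ and $|e|\le1$, because $\kappa\to0$. Choose coordinates in which $b$ lies on the first axis. Restrict the integral to
$$x_i=\big(a_i/(20r),\,\tilde x_i\big),\qquad|a_i|\le1,\quad 5/4\le\|\tilde x_i\|\le3/2.$$
This is the step that needs $d\ge2$. The change of variables contributes a factor of order $r^{-d}$ and the determinant one of order $r^{-1}$. So $p(b)\ge cr^{-d-1}$.

In the augmented design, $\bar f((x^0,\omega),e)\ge c\exp(-\sqrt{|\omega|})$ for $x^0$ in a fixed ball and $|e|\le1$. Write $b=(b^0,b_d)$. A fixed fraction of $\mathbb B(z,\rho r)$ has $|b_d|\ge\rho r/2$. For such $b$, restrict each $x_i^0$ to the fixed ball, and restrict the last coordinate of $x_i$ to
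$$-x_i^{0\prime}b^0/b_d+a_i/(5r),\qquad|a_i|\le1.$$
This coordinate is at most $C/\rho$ in absolute value. Also $|x_i'b|\le1$ and $\det X=\det(X^0,a)/(5r)$. Thus $p(b)\ge cr^{-d-1}\exp(-C\rho^{-1/2})$.

In both cases, integrate over the ball and absorb the factor $c\rho^d$ into the exponential.

(c) Divide each equation $\hat g_j'b=e_j$ by $\|\hat g_j\|$. The rows become unit vectors, and the right sides are at most $4L\tau$ in absolute value. Since $g_j$ has a density, whp some valid combination then has absolute determinant at least $c$. Any other unit vector has a coefficient of absolute value at least $1/d$ in this basis. Exchanging it for the corresponding row leaves an absolute determinant of at least $c/d$. The resulting system has a solution of norm at most $C\tau$. ∎

### B.3 From the Selection Path to the Oracle Property

**Lemma 5.** *In either design, let Assumptions 1–4 hold for the original model, and let $t_{\min}\ge5G\tau$. Suppose that whp some stage of height $O(N\tau)$ has a cluster $A_0$ whose IV set is $\mathcal V$ and which contains all estimates of norm at most $\tau$. Then conclusions (i)–(iii) of Theorem 2 hold.*

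**Proof.** Part 1 shows that large sets of IVs can agree only near the truth. Part 2 shows that $A_0$ is the largest cluster of its stage. Parts 3 and 4 deal with the possibility that testing stops earlier. By Lemma 4(a) and Markov's inequality, $|A_0|\ge(1-o_p(1))N$.

*Part 1.* We claim that whp, for all $z$ and all $W$ with $|W|\ge(1-\eta/2)s$,
$$\sum_{j\in W}(w_j-\hat g_j'z)^2\le J\tau^{3/2}(1+\kappa\|z\|)^2\quad\Longrightarrow\quad\|z\|\le C\tau^{4/5}.\tag{7}$$
We use the uniform law of large numbers for slabs: among at most $J$ independent points in a fixed dimension, the number in a slab differs from its expectation by $o_p(J)$, uniformly over slabs. This follows from symmetrization and the finite VC dimension of slabs, and does not require identical distributions.

Put $\lambda=1+\kappa\|z\|$ and $\mathcal E(z)=\{j:|t_j-g_j'z|\le\tau^{4/5}\lambda\}$. Uniformly in $z$,
$$|\mathcal E(z)\cap\mathcal I|\le(1-\eta)s+o_p(J).\tag{8}$$
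In the original design this follows directly from Assumption 3. In the augmented design write $z=(z^0,z_d)$ and distinguish two cases.

- If $|z_d|\ge\tau^{9/10}\lambda$, each invalid $j$ belongs to $\mathcal E(z)$ with probability at most $C\tau^{-1/10}$. The uniform law, applied to the points $(t_j,g_j)$, gives (8).
- Otherwise $\lambda\le2(1+\kappa\|z^0\|)$, because $\kappa\tau\to0$. All but $o_p(J)$ indices have $|\omega_j|\le\tau^{1/20}$. Any such index in $\mathcal E(z)$ satisfies $|t_j-g_j^{0\prime}z^0|\le\tau(1+\kappa\|z^0\|)$, and Assumption 3 gives (8).

The premise of (7), together with (5), implies $\sum_W(t_j-g_j'z)^2\le CJ\tau^{3/2}\lambda^2$. So all but $o(J)$ members of $W$ lie in $\mathcal E(z)$. By (8), at least $\eta s/3$ valid IVs then have $|g_j'z|\le\tau^{4/5}\lambda$.

On the other hand, for a small constant $c$, the uniform law shows that whp fewer than $\eta s/3$ valid IVs have $|g_j'z|\le c\|z\|$, for every $z\ne0$. Hence $c\|z\|\le\tau^{4/5}(1+\kappa\|z\|)$. This proves (7), since $\kappa\tau\to0$.

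*Part 2.* Suppose that another cluster $A$ of the same stage has $|A|\ge|A_0|$. By Lemma 2(a), at least $(1-o_p(1))N$ of its estimates lie within $\tau^{2/3}$ of $\bar A$. The IVs involved in these estimates form a set $W$ with $\binom{|W|}d\ge(1-o_p(1))N$, so $|W|\ge(1-o_p(1))s$.

Each $j\in W$ satisfies $|w_j-\hat g_j'\bar A|\le\|\hat g_j\|\tau^{2/3}$. By (5) and (7), $\|\bar A\|\le C\tau^{4/5}$. These estimates then have norm below $\tau$ and belong to $A_0$, a contradiction.

Thus $A_0$ is the unique largest cluster. By (S3), testing stops at its stage or at a coarser one.

*Part 3.* Let $A$ be the cluster at which testing stops. Put $W=\hat{\mathcal V}$ and $F=W\cap\mathcal I$. Since $|A|\ge|A_0|$, we again have $|W|\ge(1-o_p(1))s$. By (S1) and (7), $\|b_W\|\le C\tau^{4/5}$ and $RSS(W)\le CJ$. As $t_{\min}\ge5G\tau$,
$$|w_j-\hat g_j'b_W|\ge|t_j|/2\qquad\text{for }j\in F.\tag{9}$$
Hence $|F|\le CJ/\tau^2$. At most $|F|J^{d-1}=o(N)$ estimates in $A$ involve an invalid IV. So $A$ and $A_0$ each contain more than half of the $N$ valid estimates, and they intersect. The partitions are nested, so $A\supseteq A_0$ and $W\supseteq\mathcal V$. This proves (i).

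*Part 4.* By (5), $cJ\|b_W\|^2\le2RSS(W)+2\sum_je_j^2$, so $b_W=O_p(1)$. Acceptance, (S2) and (9) give
$$RSS(\mathcal V)+\tfrac14\sum_{j\in F}t_j^2\le RSS(W)\le s+|F|+O_p(\sqrt{J\ell}).$$
Use (S3) and $|F|\le\sum_Ft_j^2/t_{\min}^2$ to obtain $\sum_Ft_j^2=O_p(\sqrt{J\ell})$. This proves (iii).

Finally, apply (6) with the original $P$ regressors:
$$\|b_W-b_{\mathcal V}\|\le\frac CJ\sum_{j\in F}|t_j|=O_p\Big(\frac{\sqrt\ell}{t_{\min}\sqrt J}\Big)=o_p(J^{-1/2}).$$
This proves (ii). ∎

### B.4 Proof of Theorems 2 and 3

We apply Lemma 3 at two radii to construct the cluster required by Lemma 5. Let $r_1=C\tau\ge\tau$ be the radius in Lemma 4(c). Let $r_2=\Lambda r_1$, where the constant $\Lambda>1$ is chosen below.

Averages over valid combinations are U-statistics of order $d$. For a kernel with values in $[0,a]$, Hoeffding (1963) gives
$$\Pr(|U-EU|>x)\le2\exp(-2\lfloor s/d\rfloor x^2/a^2).\tag{10}$$

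*Part 1.* For $r\in\{r_1,r_2\}$ and a small constant $\delta$, put
$$H=\delta Nr,\qquad\rho_k=\frac{c_*r}{3(k+1)^{3/2}}.$$
Then $\sum_k\rho_k\le c_*r$ and $k_*=O(\log J)$. For each $k\le k_*$ take a $\rho_k/2$-net of $\mathbb B(0,4r)$. The total size of these nets can be kept polynomial in $\log J$.

By Lemma 4(b), a ball of radius $\rho_k/2$ around a net point has probability at least $r^{-1}\exp(-C(k+1)^{3/4})$, which is $J^{-o(1)}$. By (10), whp each such ball contains at least half its expected number of valid estimates. Every $\mathbb B(z,\rho_k)$ with $\|z\|\le4r$ contains one of these balls. So (3) holds if
$$\tfrac12\exp\big(-C(k+1)^{3/4}\big)>9C_*c_*^{-2}\,\delta\,(k+1)^32^{-k}\qquad\text{for all }k\ge0.$$
This is true for a sufficiently small $\delta$ that does not depend on $\Lambda$.

*Part 2.* Take a stage of height $\delta Nr_2$, and let $A$ be a cluster that meets $\mathbb B(0,r_1)$. Lemma 3 at radius $r_1$ gives $|A|\ge\delta N/r_1$, because clusters only grow. Lemma 3 at radius $r_2$ gives $A\subseteq\mathbb B(0,3r_2)$.

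An estimate that involves an invalid IV $j$ satisfies $\hat g_j'b=w_j$. Its norm is therefore at least $(t_{\min}-2\tau)/G$. This exceeds $3r_2$ once $t_{\min}$ is a sufficiently large multiple of $G\tau$, which is the hypothesis of each theorem. So $A$ contains only valid estimates.

*Part 3.* By Lemma 4(a), $E[\|b\|^{3/2}1\{\|b\|\le3r_2\}]\le Cr_2^{1/2}$. By (10), whp the corresponding sum over all valid estimates is at most $CNr_2^{1/2}$. Jensen's inequality now gives
$$|A|\,\|\bar A\|^2\le|A|^{-1/3}\Big(\sum_{b\in A}\|b\|^{3/2}\Big)^{4/3}\le C(\delta\Lambda)^{-1/3}Nr_2,$$
where $C$ does not depend on $\Lambda$. Choose $\Lambda$ so that the right side is below $\delta Nr_2/2$. Two distinct clusters $A,B$ meeting $\mathbb B(0,r_1)$ would satisfy
$$\Delta(A,B)\le|A|\|\bar A\|^2+|B|\|\bar B\|^2<\delta Nr_2,$$
which is impossible at this height.

Hence a single cluster $A_0$ contains all estimates in $\mathbb B(0,r_1)$. Its IV set is $\mathcal V$, by Part 2 and Lemma 4(c). Lemma 5 completes the proof. ∎

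### B.5 Proof of Theorem 1

Here the estimates are $b_j=w_j/\hat g_j$. On the line, clusters consist of consecutive points. To see this, note that a merge of cost $h$ has $|\bar A-\bar B|^2=r_A^2+r_B^2$. By (2), a third mean between the two would force $|\bar A-\bar B|>r_A+r_B$.

**(i)** Choose $h=C_1J$ with $C_1$ large enough that $h>\sum_{\mathcal V}b_j^2$ whp. Valid estimates have $|b_j|\le4L\tau$, and invalid ones have $|b_j|\ge(t_{\min}-2\tau)/(2L)$.

A cluster of invalid estimates lies entirely on one side of the valid ones. The first merge of a valid with an invalid cluster therefore costs at least $ct_{\min}^2$. This exceeds $h$ if the constant in (i) is large. Merging two valid clusters costs less than $h$. Thus $\mathcal V$ is a cluster at height $h$, and conclusion (iii) of Lemma 5 applies.

**(ii)** We show that the full set is rejected, that the last merge joins two large clusters, and that the larger one is accepted. Note that $|\mathcal I|\le\|t\|^2/t_{\min}^2=o(J)$. The constants $c_1,c_2,c_3$ below do not depend on the bound for $\|t\|^2/J$, once that bound is small enough.

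*Part 1.* We have
$$\sum_jw_j^2=J+\|t\|^2+O_p(\sqrt J),\qquad\sum_j\hat g_jw_j=O_p\big(\sqrt J+\|t\|\sqrt{|\mathcal I|}\big).$$
The full set therefore has $b_W=o_p(1)$ and $RSS(W)=J+(1-o_p(1))\|t\|^2+O_p(\sqrt J)$. By (S2) it is rejected whp.

*Part 2.* Let $A$ be the cluster tested at $K=2$ and $B$ the other one, so that $|A|\ge|B|$. Whp each interval $[z-1,z+1]$ with $z\in\{-4,0,4\}$ contains at least $cJ$ estimates. One of the three intervals $(z-2,z+2)$ contains neither mean. This stage has height $\Delta(A,B)$, so Lemma 2(b) gives $\Delta(A,B)\ge c_1J$.

By (5), $\bar A^2\le C$ and $\sum_Be_j^2\le C\sqrt{|B|J}$. Hence
$$c_1J\le|B|(\bar A-\bar B)^2\le2|B|\bar A^2+2\sum_{j\in B}b_j^2\le C\big(\|t\|^2+\sqrt{|B|J}\big).$$
If $\|t\|^2/J$ is small enough, then $|B|\ge c_2J$.

*Part 3.* Suppose that $A=\{j:b_j\le\theta\}$; the other orientation is symmetric. Let $g\sim f$ and $a=|g|\theta$, and let $\Phi$ and $\phi$ be the standard normal distribution function and density. Sum each of $1,\ \hat g_j^2,\ \hat g_je_j,\ e_j^2$ over the valid $j$ with $b_j\le\theta$, and divide by $J$. The respective probability limits are
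$$E\Phi(a),\qquad E[g^2\Phi(a)],\qquad-E[|g|\phi(a)],\qquad E[\Phi(a)-a\phi(a)].$$
Convergence is uniform in $\theta$, because the sums of positive and of negative parts are monotone in $\theta$ and have bounded continuous limits.

Since $J/2\le|A|\le(1-c_2)J$, we have $-o_p(1)\le\theta\le C$. For $\theta\in[0,C]$, the third limit is negative and bounded away from zero, and the fourth is at most the first. Therefore whp
$$-C\le b_{A\cap\mathcal V}\le-c_3,\qquad RSS(A\cap\mathcal V)\le|A|-c_3J.$$

Since $\sum_{\mathcal I}|w_j|=o_p(J)$, adding the invalid members of $A$ changes the estimate by $o_p(1)$. Evaluating their residuals at $b_{A\cap\mathcal V}$ shows that they raise $RSS$ by at most $2\|t\|^2+o_p(J)$. If $\|t\|^2\le c_3J/4$, then $A$ is accepted whp by (S2), and $|b_A|\ge c_3/2$. The discarded cluster contains at least $c_2J-o(J)$ valid IVs. ∎

### B.6 Proof of Theorem 4

We construct two priors with different values of $\beta$ and almost the same distribution of the data. Put $k=\lceil2\log J\rceil$, $R=\sqrt{k/3}$ and $x=3c\tau$, with $c$ small.

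*Part 1.* Let $\zeta_0,\dots,\zeta_k$ be the extremal points of the degree-$k$ Chebyshev polynomial $T$ transferred to $[x^2,R^2]$. Let $Q_0,\dots,Q_k$ be the Lagrange basis at these points. For $|a|\le LJ^{-1/4}$ define the signed measure
$$\nu_a=\sum_{i=0}^k\frac{aQ_i(a^2)}{\sqrt{\zeta_i}}\big(\delta_{\sqrt{\zeta_i}}-\delta_{-\sqrt{\zeta_i}}\big),$$
where $\delta_m$ is a unit point mass at $m$. It has total mass zero. All moments of $\chi_a=\delta_a-\delta_{-a}-\nu_a$ up to order $2k$ vanish: the even ones by symmetry, and the odd ones by interpolation.

The values $Q_i(a^2)$ alternate in sign, as do the values $T(\zeta_i)=\pm1$. So, for small $c$,
$$\sum_i|Q_i(a^2)|=|T(a^2)|\le|T(0)|\le\Big(\frac{R+x}{R-x}\Big)^k\le J^{1/8}.$$
Thus $\nu_a$ has total variation at most $CJ^{-1/8}$, and $\chi_a$ has total variation at most 3. The Cauchy–Schwarz inequality, the Hermite expansion and $i!\ge(i/3)^i$ give
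$$\|\chi_a*\phi\|_1^2\le\int\frac{(\chi_a*\phi)^2}{\phi}=\sum_{i>2k}\frac{(\int m^i\,d\chi_a(m))^2}{i!}\le9\sum_{i>2k}\frac{R^{2i}}{i!}\le9\cdot4^{-k}.\tag{11}$$

*Part 2.* Let $\beta_\pm=\pm\kappa J^{-1/4}(1,0,\dots,0)'$. Under both values, let the reduced-form errors $(u+\varepsilon\beta_\pm,\varepsilon)$ have identity covariance. The structural covariance then tends to the identity, so Assumption 1 holds.

Draw all $g_j$ independently from $f$, and put $a=J^{-1/4}g_{j1}$ for IV $j$. Make each IV invalid with probability $\pi=J^{-1/9}$, independently of everything else. Let $m_j=\sqrt n(\alpha_j+\gamma_j'\beta_\pm)$, so that $m_j=\pm a$ for a valid IV.

For an invalid IV, draw $m_j$ from
$$\pi^{-1}\big\{(1-\pi)\nu_a^{\mp}+q_a\delta_R\big\}.$$
Here $\nu_a^+$ and $\nu_a^-$ are the positive and negative parts of $\nu_a$, and $q_a\ge0$ makes the total mass one. The same $q_a$ serves for both signs, because $\nu_a^+$ and $\nu_a^-$ have equal mass. Every invalid IV has $|t_j|\ge(x-|a|)/\sigma_u\ge c\tau$.

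Given the $g_j$, the two distributions of the data differ only through the independent statistics $(Z'y)_j/\sqrt n$, each of which equals $m_j$ plus a standard normal error. For each $j$, the two densities differ by $(1-\pi)\chi_a*\phi$. By (11), the total variation distance between the two distributions of the data is at most $3J2^{-k}\to0$.

The values $\beta_\pm$ are $2\kappa J^{-1/4}$ apart. Under one of the two priors, any estimator therefore errs by at least $\kappa J^{-1/4}$ with probability at least $1/2-o(1)$.

Finally, condition on $\mathcal I$ and on $(g_j,\alpha_j)_{j\in\mathcal I}$. The valid $g_j$ remain i.i.d. with density $f$. Whp $|\mathcal I|\le2\pi J$, in which case Assumptions 2 and 3 hold. Some such parameter value has error probability at least $1/2-o(1)$. ∎
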